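\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tail}{\bar\Phi}

\title{Certifying the Full Gaussian Validity Regime of Benjamini--Hochberg Takes a Nearly Linear Reference Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference observations can be used to decide whether the Benjamini--Hochberg procedure may be applied to $m$ dependent Gaussian tests. Oh (2026) showed that order $\log m$ observations certify a sufficient condition, positivity of the correlations, at a fixed margin. We ask how many are needed to certify validity itself, meaning control of the false discovery rate (FDR) at every mean vector. For one-sided tests at any level $q\le1/2$ and any sufficiently small fixed margin in the FDR, the minimax sample size lies between constant multiples of $m/\log^3m$ and $m\log m$. The upper bound holds for arbitrary fixed weights. The lower bound holds for equal weights, even if the certificate only has to exclude a fixed excess over $q$. It rests on a Gaussian model in which factor loadings of order $m^{-1/2}$ decide whether the FDR is controlled. If the nominal level is randomized over an arbitrarily short fixed interval, a sample polylogarithmic in $m$ suffices for the unweighted procedure, with no restriction on the correlation matrix.
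\end{abstract}

\section{Introduction}

Whether a multiple testing procedure attains its nominal error rate can depend on correlations that the analyst does not know. Independent observations of the noise carry information about these correlations. They can be used before testing to choose between a powerful procedure and a conservative one.

The Benjamini--Hochberg (BH) procedure and its weighted version control the false discovery rate (FDR) for one-sided Gaussian tests with nonnegative correlations \citep{bh,by,grw}. Negative correlations can destroy this guarantee \citep{hr}. \citet{oh} uses reference observations to certify correlation signs, and applies a Benjamini--Yekutieli (BY) fallback if certification fails. For all pairs of $m$ scores, a positive margin $\gamma$ and an error budget $\beta$, the minimax sample size obtained there has order $\gamma^{-2}\log(m/\beta)$. Oh notes that the sign condition is not necessary for FDR control, and that the lower bounds concern the signs.

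Recent work describes how far Gaussian dependence can inflate the FDR. \citet{dobriban} gives a two-sided counterexample, and \citet{lei} shows that the inflation factor is unbounded as the level tends to zero. \citet{wei} proves a dimension-free upper bound, and \citet{shang} treat decaying correlations. These results optimize over classes of matrices. They do not determine whether validity under one unknown matrix can be learned from data. Other methods use reference or covariance information to change the procedure \citep{yb,fl,gs}. \citet{mr} study the size of a null training sample when the marginal null distribution is unknown. Here the marginal distributions are known.

We study certification of validity itself. Let $F(\Gamma)$ be the supremum, over all mean vectors, of the FDR of BH at level $q$ when the correlation matrix is $\Gamma$. A certificate should rarely accept if $F(\Gamma)>q$ and should usually accept if $F(\Gamma)\le q-\varepsilon$. For every $q\le1/2$ and every sufficiently small fixed $\varepsilon$, we show that order $m\log m$ observations are sufficient and order $m/\log^3m$ are necessary. Validity is therefore exponentially more expensive to certify than the sign condition, although the sample size remains far below the number of unknown correlations. We know of no earlier sample-size bounds for this problem.

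The main step is a family of correlation matrices whose validity is decided by factor loadings of order $m^{-1/2}$. Two antithetic blocks of signals keep the empirical distribution of the $p$-values tangent to the BH line on an event of positive probability. On that event, a change of order $\sqrt m$ in an exceedance count changes the number of rejections by order $m$. Tangency to the BH line appears in the asymptotic analysis of \citet{fdr}, and \citet{lei} steers the cutoff with perfectly correlated signals whose means are spread out. Our argument also has to prove that nearby matrices, which contain the same antithetic blocks, are valid at \emph{every} mean vector. We then hide the signs of the loadings with the moment-matching priors of \citet{jn} and \citet{bcg}.

We also show that the cost depends on the level being fixed. If the logarithm of the level is uniform on a short interval, the worst-case FDR of unweighted BH has a modulus of continuity in the entries of $\Gamma$ that depends only logarithmically on $m$. A polylogarithmic reference sample then suffices to certify validity.

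\section{Setup}

Write $\varphi$ and $\tail$ for the standard normal density and upper tail. Throughout, $m\ge2$ and $0<q\le1/2$. The hazard $\lambda=\varphi/\tail$ is increasing and satisfies $\max(x,1/2)\le\lambda(x)\le x+1$ for $x\ge0$. Consequently,
\begin{equation}\label{eq:tail}
\tail(x+u/x)/\tail(x)\longrightarrow e^{-u}\qquad(x\to\infty),
\end{equation}
locally uniformly in $u$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

\subsection{Gaussian model}

\begin{assumption}[Testing and reference scores]\label{ass:model}
The vectors $Z\sim N_m(\mu,\Gamma)$ and $Y^{(1)},\ldots,Y^{(N)}\sim N_m(0,\Gamma)$ are independent. The mean $\mu\in\mathbb R^m$ and the correlation matrix $\Gamma$, which may be singular, are unknown. The true nulls are $I_0=\{i:\mu_i\le0\}$, and $P_i=\tail(Z_i)$.
\end{assumption}

This is the model of \citet{oh} after conditioning on the data used to learn the weights. It is in force in all statements below. A \emph{certificate} is a measurable, possibly randomized, function $C\in\{0,1\}$ of the reference scores.

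\subsection{The step-up rule and its worst-case FDR}

Fix weights $W_i\ge0$ with sum $m$. At level $\alpha\in(0,1)$, weighted BH has rejection count and rejection set
\[
K=\max\bigl\{0\le k\le m:\#\{i:P_i\le\alpha W_ik/m\}\ge k\bigr\},
\qquad R=\{i:P_i\le\alpha W_iK/m\}.
\]
The level is $q$ unless another is specified. Put
\[
\FDP=\frac{|R\cap I_0|}{|R|\vee1},\qquad
\FDR(\mu,\Gamma)=\E(\FDP),\qquad
F(\Gamma)=\sup_{\mu\in\mathbb R^m}\FDR(\mu,\Gamma).
\]

For equal weights, let $M(x)=\#\{i:Z_i\ge x\}$ and call $x\in\mathbb R$ \emph{feasible} if $M(x)\ge m\tail(x)/\alpha$. At level $q$, every feasible value is nonnegative.

\begin{lemma}[Step-up identities]\label{lem:stepup}
Let the weights be equal, and allow scores in $[-\infty,\infty]$.
\begin{enumerate}
\item[(a)] We have $|R|=K$. The set $R$ is nondecreasing in each score and in $\alpha$.
\item[(b)] A feasible value exists if and only if $K\ge1$. The smallest one is then the cutoff $x^*=\tail^{-1}(\alpha K/m)$, and $R=\{i:Z_i\ge x^*\}$.
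\item[(c)] Suppose a block of coordinates has common score $t$. Let $K^+$ be the rejection count after these scores are replaced by $+\infty$. If $\tail(t)\le\alpha K^+/m$, the block is rejected and $K=K^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition $|R|\ge K$. If $|R|>K$, then $k=|R|$ would satisfy the inequality defining $K$. Monotonicity is immediate. If $K\ge1$, then $M(x^*)=K$, so $x^*$ is feasible. If $x$ is feasible and $k=M(x)$, then $k\ge1$ of the $p$-values are at most $\tail(x)\le\alpha k/m$. Hence $K\ge k$ and $x^*\le x$. In (c), the replacement does not change which $p$-values are at most $\alpha K^+/m$. Thus $K\ge K^+$, and (a) gives the reverse inequality.
\end{proof}

\section{Certified testing without a sign condition}

Fix $0<\beta<q$. We retain the routing scheme of \citet{oh}. It reports $R$ when $C=1$. When $C=0$, it reports a fallback computed from $Z$ whose FDR is at most $q^\circ=(q-\beta)/(1-\beta)$ for all $(\mu,\Gamma)$, such as BY at level $q^\circ$.

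\subsection{Empirical validity certificate}

Let $f_\mu(y)$ be the FDP of weighted BH for the score vector $\mu+y$ and the null set $\{i:\mu_i\le0\}$. Then $\E f_\mu(Y^{(1)})=\FDR(\mu,\Gamma)$. Define
\begin{equation}\label{eq:emp}
\widehat F=\sup_{\mu\in\mathbb R^m}\frac1N\sum_{\ell=1}^Nf_\mu(Y^{(\ell)}),\qquad
\tau=\sqrt{\frac{\log(1/\beta)}{2N}},\qquad
C_{\rm emp}=\ind\{\widehat F\le q-\tau\}.
\end{equation}
This is an intersection--union test \citep{berger} whose components are indexed by mean vectors. Its margin for completeness will be
\[
\Delta=2\tau+\sqrt{\frac{2m\log(Nm+2)}{N}}.
\]

\subsection{Certificate for a randomized level}

Take equal weights and $0<\delta\le1$. Run BH at level $qe^{-\delta T}$, where $T$ is uniform on $[0,1]$ and independent of all scores. Let $F_\delta(\Gamma)$ be the supremum over $\mu$ of its FDR, with the expectation also taken over $T$. Let $\widetilde\Gamma$ be the matrix $N^{-1}\sum_\ell Y^{(\ell)}Y^{(\ell)\top}$ rescaled to have unit diagonal. For a margin $0<\varepsilon<q$, set
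\begin{equation}\label{eq:plug}
C_\delta=\ind\{F_\delta(\widetilde\Gamma)\le q-\varepsilon/2\}.
\end{equation}

\section{Theory}

\subsection{FDR control under routing}

\begin{theorem}[Empirical validity certification]\label{thm:upper}
For arbitrary fixed weights and every $0<\beta<1$,
\[
F(\Gamma)>q\ \Longrightarrow\ \Pr(C_{\rm emp}=1)\le\beta,
\qquad
F(\Gamma)\le q-\Delta\ \Longrightarrow\ \Pr(C_{\rm emp}=0)\le\beta.
\]
If $\beta<q$, the routed procedure has FDR at most $q$ for every $N$, $\mu$ and $\Gamma$.
\end{theorem}

\begin{proof}
Fix the reference scores. The vector $(f_\mu(Y^{(\ell)}))_{\ell\le N}$ depends on $\mu_i$ only through $\ind\{\mu_i>0\}$ and the $Nm$ indicators $\ind\{\tail(\mu_i+Y_i^{(\ell)})\le qW_ik/m\}$. All are nondecreasing in $\mu_i$, so the vector takes at most $(Nm+2)^m$ values. A sufficiently small increase of a nonzero $\mu_i$ changes none of the indicators. The supremum in \eqref{eq:emp} may therefore be restricted to $\mathbb Q^m$ and is measurable.

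If $F(\Gamma)>q$, choose $\mu$ with $\FDR(\mu,\Gamma)>q$. Acceptance requires the sample mean of $f_\mu$ to fall more than $\tau$ below its expectation. By Hoeffding's inequality, this has probability at most $e^{-2N\tau^2}=\beta$.

For completeness, let
\[
S=\sup_{\mu\in\mathbb Q^m}\Bigl\{\frac1N\sum_{\ell}f_\mu(Y^{(\ell)})-\FDR(\mu,\Gamma)\Bigr\}.
\]
Apply symmetrization to the functions $f_\mu-1/2$, followed by the maximal inequality for finitely many Rademacher sums \citep{blm}. This gives $\E S\le\{2m\log(Nm+2)/N\}^{1/2}$. Changing one observation changes $S$ by at most $1/N$, so the bounded differences inequality gives $\Pr(S>\E S+\tau)\le\beta$. Outside this event, $\widehat F\le F(\Gamma)+\Delta-\tau\le q-\tau$.

The last assertion follows by the argument of \citet[Theorem~4.7]{oh}. With $\pi=\Pr(C_{\rm emp}=1)$, independence bounds the routed FDR by $\pi F(\Gamma)+(1-\pi)q^\circ$. This is at most $q$ if $F(\Gamma)\le q$. Otherwise $\pi\le\beta$, and it is at most $\beta+(1-\beta)q^\circ=q$.
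\end{proof}

\subsection{Validity certification and sample complexity}

The weights are equal from now on. For $0<\varepsilon<q$ and $0<\beta<1$, let $N^\star(m,\varepsilon,\beta)$ be the smallest $N$ for which some certificate satisfies
\[
\sup_{F(\Gamma)>q}\Pr\nolimits_\Gamma(C=1)\le\beta
\qquad\text{and}\qquad
\sup_{F(\Gamma)\le q-\varepsilon}\Pr\nolimits_\Gamma(C=0)\le\beta.
\]

\begin{corollary}[Sufficient reference sample size]\label{cor:upper}
For a universal constant $c_1$,
\[
N^\star(m,\varepsilon,\beta)\le c_1\varepsilon^{-2}\{m\log(m/\varepsilon)+\log(1/\beta)\}.
\]
\end{corollary}

\begin{proof}
We have $2\tau\le\varepsilon/2$ when $N\ge8\varepsilon^{-2}\log(1/\beta)$. The other term in $\Delta$ decreases in $N$. It is at most $\varepsilon/2$ when $N$ is a sufficiently large multiple of $\varepsilon^{-2}m\log(m/\varepsilon)$. Apply Theorem~\ref{thm:upper}.
\end{proof}

Our main result shows that the dependence on $m$ is optimal up to logarithmic factors.

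\begin{theorem}[Lower bound for validity certification]\label{thm:lower}
For every $q\in(0,1/2]$ there are $\varepsilon_q,c_q>0$ and $m_q$ with the following property. If $m\ge m_q$ and $N\le c_qm/\log^3m$, then every certificate satisfies
\[
\sup_{F(\Gamma)\ge q+\varepsilon_q}\Pr\nolimits_\Gamma(C=1)
+\sup_{F(\Gamma)\le q-\varepsilon_q}\Pr\nolimits_\Gamma(C=0)\ge1-\frac2m.
\]
In particular, for $m\ge m_q$, $0<\varepsilon\le\varepsilon_q$ and $0<\beta\le1/4$,
\[
N^\star(m,\varepsilon,\beta)\ge c_q\,\frac{m}{\log^3m}.
\]
\end{theorem}

\paragraph{The family of correlation matrices.}
Let $p>0$ be a constant. ``For small $p$'' will mean below a threshold depending only on $q$. The letter $c$ denotes positive universal constants that may change from line to line. For $m\ge6/p$, set
\[
s=p^{3/4},\qquad L=\lfloor(1-2s)/p\rfloor-3,\qquad
B=\lfloor pm\rfloor,\qquad a=\lfloor sm\rfloor,\qquad n=\lfloor B/3\rfloor,
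\]
and put $y=\tail^{-1}(qs)$ and $\rho=1-y^{-2}$. Then $1-2s-4p\le Lp\le1$ and $a\ge sm/2$, while $y^2\sim\frac32\log(1/p)$ as $p\to0$.

Let $G_1,\ldots,G_L,U,A_1,A_2,\xi_1,\ldots,\xi_B$ be independent standard normal variables, and let $H=L^{-1/2}\sum_lG_l$. For $b\in(-1,1)^B$, define $\Gamma(b)$ as the correlation matrix of the following noise vector.

\begin{center}
\begin{tabular}{lll}
\toprule
Block & Size & Noise $Z_i-\mu_i$\\
\midrule
$\mathcal G_l$, $1\le l\le L$ & $B$ each & $G_l$\\
$\mathcal U_+$ and $\mathcal U_-$ & $B$ each & $U$ and $-U$\\
$\mathcal S$ & $B$ & $b_jH+(1-b_j^2)^{1/2}\xi_j$, $\ 1\le j\le B$\\
$\mathcal A_1$ and $\mathcal A_2$ & $a$ each & $A_1$ and $\rho A_1+(1-\rho^2)^{1/2}A_2$\\
\bottomrule
\end{tabular}
\end{center}

The sizes sum to at most $m$. Any remaining coordinates receive independent standard normal noise. Write $\mathcal U=\mathcal U_+\cup\mathcal U_-$.

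Three effects compete, at orders that we state here up to logarithmic factors. Nulls in the antithetic blocks $\mathcal U$ can add at most order $p$ to the FDR. The pair $\mathcal A_1,\mathcal A_2$ lowers the worst-case FDR by order $p^{3/4}$. Negative loadings in $\mathcal S$, amplified by $\mathcal U$, raise it by order $p^{1/2}$.

For $i\in I_0$, put $\chi_i=\E[\ind\{i\in R\}/(K\vee1)]$, so that $\FDR=\sum_{i\in I_0}\chi_i$. The first part of the next lemma is the usual positive-dependence argument \citep{by}, with the null mean retained. The second is an instance of the linking argument of \citet{su}.

\begin{lemma}[Null contributions]\label{lem:contrib}
\leavevmode
\begin{enumerate}
\item[(a)] If $i\in I_0$ and row $i$ of $\Gamma$ is nonnegative, then $\chi_i\le(q/m)e^{\mu_i/2}$.
\item[(b)] If at most $pm$ coordinates share the same noise variable, the sum of $\chi_i$ over the nulls among them is at most $qp\log\{e/(qp)\}$.
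\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $Z=\mu+\zeta+t\Gamma_{\cdot i}$, where $t=Z_i-\mu_i$ is independent of $\zeta$. Given $\zeta$, the set $R(t)$ is nondecreasing in $t$. Let $t_0=\inf\{t:i\in R(t)\}$. This is finite, and $t_0+\mu_i\ge0$ because $q\le1/2$. If $t'\le t$ and $i\in R(t')$, then $K(t)\ge K(t')\ge m\tail(t'+\mu_i)/q$. Taking the supremum over such $t'$ gives
\begin{equation}\label{eq:floor}
K(t)\ge m\tail(t_0+\mu_i)/q\ge m\tail(t_0)/q\qquad\text{whenever }i\in R(t).
\end{equation}
Since $\lambda\ge1/2$ on $[0,\infty)$, the conditional contribution is
\[
\int_{t_0}^\infty\frac{\varphi(t)}{K(t)}\,dt
\le\frac qm\,\frac{\tail(t_0)}{\tail(t_0+\mu_i)}\le\frac qm e^{\mu_i/2}.
\]

For (b), call the common noise $U$. If a null in the block is rejected, then $\tail(U)\le qK/m$. The block therefore contributes at most $\min\{1,qp/\tail(U)\}$ to the FDP. Integrate over the uniform variable $\tail(U)$.
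\end{proof}

\begin{proposition}[Validity under nonnegative loadings]\label{prop:valid}
For small $p$, every $m\ge6/p$ and every $b\in[0,1)^B$, we have $F\{\Gamma(b)\}\le q-p$.
\end{proposition}

\begin{proof}
All rows of $\Gamma(b)$ outside $\mathcal U$ are nonnegative. Put $\omega=2qp\log\{e/(qp)\}$. For small $p$, Lemma~\ref{lem:contrib} gives, at every mean vector,
\begin{equation}\label{eq:crude}
\FDR\le\sum_{i\in I_0\setminus\mathcal U}\chi_i+\omega\le q+\omega\le\frac35.
\end{equation}
Fix $\mu$, and call $i$ \emph{central} if $-1/y\le\mu_i\le0$. We prove that
\begin{equation}\label{eq:slack}
\FDR\le q-cqs/y+\omega.
\end{equation}
This suffices, because $s/y$ has larger order than $p\log(1/p)$.

Suppose first that at least $a/2$ coordinates outside $\mathcal U$ are not central. Each is either nonnull or has $\chi_i\le(q/m)e^{-1/(2y)}\le(q/m)\{1-1/(4y)\}$. Hence \eqref{eq:slack} holds.

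Now suppose that fewer than $a/2$ coordinates outside $\mathcal U$ are not central. Each of $\mathcal A_1$ and $\mathcal A_2$ then contains at least $a/2\ge sm/4$ central coordinates. Let $\mathcal D$ consist of $\mathcal A_1\cup\mathcal A_2\cup\mathcal U$ and all nonnulls. For small $p$, we have $|\mathcal D|\le5a/2+2B\le3sm$.

Let $\bar K$ be the rejection count when all scores in $\mathcal D$ are set to $+\infty$. It does not depend on $(A_1,A_2)$, and $K\le\bar K$ for all values of these two variables. Letting the means on $\mathcal D$ tend to $+\infty$ in \eqref{eq:crude} gives $\E(1-|\mathcal D|/\bar K)\le3/5$. Markov's inequality yields $\Pr(\bar K\le5|\mathcal D|)\ge1/4$. The event
\[
E_0=\{\bar K\le15sm\}\cap\{-6\le A_2\le-5\}
\]
therefore has probability at least $c$, and it does not involve $A_1$.

Condition on all latent variables except $A_1=t$, and suppose that $E_0$ holds. By \eqref{eq:tail}, for small $p$,
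\[
\tail(y-3/y)>15qs\qquad\text{and}\qquad\tail(y+2/y)<qs/4.
\]
The first inequality shows that no score at or below $y-3/y$ is rejected. By the second, if the noise of $\mathcal A_1$ or of $\mathcal A_2$ is at least $y+3/y$, then $y+2/y$ is feasible and all central coordinates of that block are rejected.

Put $t_1=y+3/y$ and $t_2=y+20/y$. We have $1/y\le(1-\rho^2)^{1/2}\le2/y$. For $y^2\ge5$, the noise of $\mathcal A_2$ at these two values of $t$ thus satisfies
\[
\rho t_1+(1-\rho^2)^{1/2}A_2\le y-3/y,\qquad
\rho t_2+(1-\rho^2)^{1/2}A_2\ge y+3/y.
\]
The central coordinates of $\mathcal A_2$ lie outside $R(t_1)$ and inside $R(t_2)$. Since $R(t)$ is nondecreasing and $K(t_1)\le15sm$,
\[
K(t)\ge K(t_1)+sm/4\ge\tfrac{61}{60}K(t_1)\qquad(t\ge t_2).
\]

Let $i\in\mathcal A_1$ be central. Then $i\in R(t_1)$, and its entry point $t_0$ from the proof of Lemma~\ref{lem:contrib} lies in $[y-3/y,t_1]$. Applying \eqref{eq:floor} on $(t_0,t_2)$ and at $t_1$, we obtain
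\[
\int_{t_0}^\infty\frac{\varphi(t)}{K(t)}\,dt
\le\frac qm\Bigl\{1-\frac{\tail(t_2)}{61\,\tail(t_0)}\Bigr\}
\le\frac qm\Bigl(1-\frac{e^{-24}}{61}\Bigr)
\]
for small $p$, by \eqref{eq:tail}. Outside $E_0$, the integral is at most $q/m$. Hence $\chi_i\le(1-c)q/m$ for at least $sm/4$ coordinates, and \eqref{eq:slack} follows.
\end{proof}

\begin{proposition}[Failure under small negative loadings]\label{prop:invalid}
For small $p$ and all sufficiently large $m$, every $b\in(-1,1)^B$ with at least $n$ entries equal to $-n^{-1/2}$ satisfies $F\{\Gamma(b)\}\ge q+p$.
\end{proposition}

\begin{proof}
\emph{Choice of means.} Define $z$ and $h$ by
\begin{equation}\label{eq:tangent}
\frac{\tail(z)}q=\frac{13p}6,\qquad
\frac{\varphi(z)}q=\frac p{2h}+\frac p3\varphi(0).
\end{equation}
Thus $1/(2h)=13\lambda(z)/6-\varphi(0)/3$. As $p\to0$, we have $z^2\sim2\log(1/p)$ and $hz\to3/13$.

Give mean zero to all blocks $\mathcal G_l$. In each of $\mathcal U_+$ and $\mathcal U_-$, use the means $z-2h+4hk/B$ for $k=1,\ldots,B$. Give mean $z$ to $n$ coordinates of $\mathcal S$ with loading $-n^{-1/2}$, relabeled $j=1,\ldots,n$. Give mean $-\infty$ to all other coordinates. By bounded convergence, the resulting FDR is a limit of FDRs at finite means, so it is at most $F\{\Gamma(b)\}$. It does not depend on the other entries of $b$.

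\emph{Contribution of one null block.} Call the configuration in which the scores of $\mathcal G_1$ are replaced by $+\infty$ the \emph{modified} configuration. Let $K^+(t)$ be its rejection count when $G_1=t$, with the other latent variables fixed. It depends on $t$ only through the negatively loaded scores in $\mathcal S$, so it is nonincreasing. Hence $\theta(v)=qK^+\{\tail^{-1}(v)\}/m$ is nondecreasing on $(0,1)$, with values in $[qB/m,q]$. Lemma~\ref{lem:stepup}(c) and symmetry among the $L$ blocks give
\begin{equation}\label{eq:g}
\FDR\ge\frac{qLB}m\,\E g,\qquad
g=\int_0^1\frac{\ind\{v\le\theta(v)\}}{\theta(v)}\,dv.
\end{equation}
Let $v_0=\inf\{v:v>\theta(v)\}$, which is positive. For $v<v_0$, monotonicity gives $v\le\theta(v)\le v_0$. The interval $(0,v_0)$ therefore contributes at least one to $g$ in every realization. We find an event on which a second interval contributes as well.

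\emph{The other null blocks.} Let $J(x)=\#\{l\ge2:G_l\ge x\}$. Let $E_1$ be the event that
\[
\min_{l\ge2}\tail(G_l)>10p,\qquad
pJ(x)\le\tfrac32\tail(x)\ \text{ for all }x,\qquad
\Bigl|\sum_{l\ge2}G_l\Bigr|\le c_2\sqrt L.
\]
The first condition has probability $(1-10p)^{L-1}\ge e^{-11}$ for small $p$. The second fails exactly when, for some $k$, the $k$th smallest of the independent uniforms $\tail(G_2),\ldots,\tail(G_L)$ is below $2pk/3$. By the equality of \citet{simes}, this has probability $2p(L-1)/3\le2/3$. Both conditions are increasing in the uniforms, so they hold together with probability at least $e^{-11}/3$ \citep{harris}. A large universal constant $c_2$ then gives $\Pr(E_1)\ge e^{-11}/6$.

On $E_1$, whatever the value of $t$, every $x$ with $J(x)\ge1$ has $\tail(x)>10p$. Its modified exceedance count is at most
\[
4pm+pmJ(x)<1.9\,m\tail(x)<m\tail(x)/q.
\]
Thus every feasible $x$ has $J(x)=0$. It follows that $K^+\le4B$ and $\theta\le4qp$.

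Put $t_1=z+h/2$ and $t_2=z+h$. Let $E_2$ be the event that, in the modified configuration,
\[
z\text{ is feasible when }t=t_1,\qquad\text{and no }x\le z+h\text{ is feasible when }t=t_2.
\]
By Lemma~\ref{lem:stepup}(b), the second condition gives $\theta\{\tail(t_2)\}<\tail(t_2)$, and so $v_0\le\tail(t_2)<\tail(t_1)$. The first gives $\theta(v)\ge\tail(z)$ for $v\ge\tail(t_1)$. On $E_1\cap E_2$, for small $p$, we obtain
\begin{equation}\label{eq:gain}
g\ge1+\frac{\tail(z)-\tail(t_1)}{4qp}\ge1+\frac1{20},
\end{equation}
because the middle fraction tends to $\frac{13}{24}(1-e^{-3/26})>\frac1{20}$.

\emph{Tangency.} We now fix a small $p$ and let $m\to\infty$. Condition on values of $G_2,\ldots,G_L$ and $U$ for which $E_1$ holds and $|U|\le h$. For $r=1,2$, let $H_r$ be the value of $H$ at $G_1=t_r$. Then $|H_r|\le c_2+1$ and $H_2-H_1=h/(2\sqrt L)$.

Consider $x=z+u$ with $-z\le u\le h$. The $k$th score in $\mathcal U_\pm$ is at least $x$ precisely when $k\ge B(u+2h\mp U)/(4h)$, and this bound does not exceed $B$. The terms in $U$ cancel when the two counts are added. The exceedance count of $\mathcal U$ is therefore at most $B\{1-u/(2h)\}+2$. At $u=0$, it is at least $B$.

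Let $\mathbb G_n(u)=n^{-1/2}\sum_{j\le n}[\ind\{\xi_j\ge u\}-\tail(u)]$. The exceedance count of $\mathcal S$ at $t=t_r$ is
\[
n\tail(u_n)+\sqrt n\,\mathbb G_n(u_n),\qquad
u_n=\frac{u+H_r/\sqrt n}{\sqrt{1-1/n}}=u+\frac{H_r}{\sqrt n}+O(1/n).
\]
By Donsker's theorem \citep[Theorem~19.3]{vdv}, $\sup_u|\mathbb G_n(u)|$ is bounded in probability, $\mathbb G_n$ is asymptotically equicontinuous, and $\mathbb G_n(0)$ converges in law to $N(0,1/4)$.

Let $M_r(x)$ be the modified exceedance count at $t=t_r$, omitting $\mathcal G_2,\ldots,\mathcal G_L$. We have $B=pm+O(1)$ and $n=pm/3+O(1)$. Uniformly in $u\in[-z,h]$, therefore,
\begin{equation}\label{eq:expand}
\frac{M_r(z+u)-m\tail(z+u)/q}{\sqrt n}
\le\frac m{\sqrt n}D(u)+\mathbb G_n(u)-\varphi(u)H_r+o_P(1),
\end{equation}
with equality up to $o_P(1)$ at $u=0$. Here
\[
D(u)=2p-\frac{pu}{2h}+\frac p3\tail(u)-\frac{\tail(z+u)}q.
\]
Equations \eqref{eq:tangent} say that $D(0)=D'(0)=0$. Moreover,
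\[
D''(u)=\frac p3u\varphi(u)-\frac{(z+u)\varphi(z+u)}q.
\]
This is negative on $(-z,0]$. On $[0,h]$, the first term is at most $p$, whereas the subtracted term is at least $z^2\tail(z+h)/q\ge z^2p>p$ for small $p$. Thus $D$ is strictly concave on $[-z,h]$, with its unique maximum at zero.

Since $m/\sqrt n\to\infty$, the right side of \eqref{eq:expand} tends to $-\infty$ in probability, uniformly outside any neighborhood of zero. Inside such a neighborhood, use $D\le0$ and equicontinuity. This shows that its supremum over $[-z,h]$ is $\mathbb G_n(0)-\varphi(0)H_r+o_P(1)$. Recall that every feasible $x$ is nonnegative and has $J(x)=0$. It follows that the lower limit of the conditional probability of $E_2$ is at least
\[
\Pr\{\varphi(0)H_1<N(0,1/4)<\varphi(0)H_2\}\ge ch/\sqrt L\ge ch\sqrt p.
\]

\emph{Conclusion.} The event $E_1\cap\{|U|\le h\}$ has probability at least $ch$. Fatou's lemma, \eqref{eq:g} and \eqref{eq:gain} yield
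\[
\liminf_{m\to\infty}\FDR\ge q(1-2s-4p)(1+ch^2\sqrt p).
\]
The quantity $h^2\sqrt p$ has order $p^{1/2}/\log(1/p)$, and $s=p^{3/4}$. The right side exceeds $q+2p$ for small $p$.
\end{proof}

The following priors are those used by \citet[Section~6.2.3]{bcg}, after \citet{jn}, to test whether a Gaussian mean lies in an orthant. The factor $\log^3m$ arises in the same way in their Theorem~3.6. We include the short proof.

\begin{lemma}[Moment-matching priors]\label{lem:priors}
For every integer $d\ge1$, there are finitely supported probability measures $\nu_0$ on $[0,4d^2]$ and $\nu_1$ on $\{-1\}\cup[0,4d^2]$ with equal moments up to order $d$ and with $\nu_1(\{-1\})\ge2/3$.
\end{lemma}

\begin{proof}
Let $x_k=2d^2\{1-\cos(k\pi/d)\}$ for $0\le k\le d$. For every polynomial $f$ of degree at most $d$, Lagrange interpolation gives
\[
f(-1)=\sum_kw_kf(x_k),\qquad w_k=\prod_{j\ne k}\frac{1+x_j}{x_j-x_k}.
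\]
The sign of $w_k$ is $(-1)^k$, and $\sum_kw_k=1$. Take $f(x)=T_d\{1-x/(2d^2)\}$, where $T_d$ is the Chebyshev polynomial, so that $f(x_k)=(-1)^k$. Then
\[
\sum_k|w_k|=T_d\{1+1/(2d^2)\}\le T_d\{\cosh(1/d)\}=\cosh1<2.
\]
Hence $w=\sum_{k\text{ even}}w_k\le3/2$. Let $\nu_0$ put mass $w_k/w$ at $x_k$ for even $k$. Let $\nu_1$ put mass $1/w$ at $-1$ and mass $|w_k|/w$ at $x_k$ for odd $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $p<q$ small enough for Propositions~\ref{prop:valid} and~\ref{prop:invalid}. Set $\varepsilon_q=p$ and $d=\lceil8\log m\rceil$. For $r=0,1$, draw $\sqrt n\,b_1,\ldots,\sqrt n\,b_B$ independently from $\nu_r$. Let $\pi_r$ be the law of $b_1$, and let $Q_r$ be the resulting mixture of the laws $N_m\{0,\Gamma(b)\}^{\otimes N}$. Every loading satisfies $b_j^2\le\kappa:=16d^4/n$, and $e\kappa\le1/2$ for large $m$.

Under the first prior, $F\le q-\varepsilon_q$ surely. Under the second, Hoeffding's inequality shows that at least $n$ loadings equal $-n^{-1/2}$, except with probability at most $e^{-2B/9}$. When they do, $F\ge q+\varepsilon_q$.

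To bound the total variation distance, reveal all latent variables in the reference sample except the $\xi_j$. Their law does not depend on $b$. Given them, the $B$ columns of the sample indexed by $\mathcal S$ are independent and identically distributed under each prior. Relative to $N_N(0,I)$, one column $X$ has density
\[
\mathcal L_r=\int\prod_{\ell=1}^N\mathcal M_t(H^{(\ell)},X_\ell)\,\pi_r(dt),
\]
where $\mathcal M_t(x,\cdot)$ is the density of $N(tx,1-t^2)$ relative to $N(0,1)$. Mehler's formula states that $\mathcal M_t(x,x')=\sum_{k\ge0}t^k\mathsf h_k(x)\mathsf h_k(x')$, where the $\mathsf h_k$ are the orthonormal Hermite polynomials. Let $\E_*$ denote expectation when all $H^{(\ell)}$ and $X_\ell$ are independent standard normal. Then $\E_*(\mathcal M_t\mathcal M_{t'})=(1-tt')^{-1}$. Writing $\pi=\pi_1-\pi_0$ and using the matched moments, we find
\begin{align*}
\E_*(\mathcal L_1-\mathcal L_0)^2
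&=\iint(1-tt')^{-N}\pi(dt)\pi(dt')
=\sum_{k>d}\binom{N+k-1}k\Bigl\{\int t^k\pi(dt)\Bigr\}^2\\
&\le4e^{-d}\sum_{k\ge0}\binom{N+k-1}k(e\kappa)^k
=4e^{-d}(1-e\kappa)^{-N}\le4\exp(-d+2eN\kappa).
\end{align*}
If $N\le n/(64ed^3)$, the last expression is at most $4e^{-d/2}$. Subadditivity of total variation over the columns and the Cauchy--Schwarz inequality then give
\[
\|Q_0-Q_1\|_{\rm TV}\le\frac B2\,\E_*|\mathcal L_1-\mathcal L_0|\le Be^{-d/4}\le\frac1m.
\]
Every certificate thus has $Q_0(C=0)+Q_1(C=1)\ge1-1/m$. The two suprema in the theorem sum to at least $1-1/m-e^{-2B/9}$, which is at least $1-2/m$ for large $m$. Finally, $n/(64ed^3)\ge c_qm/\log^3m$ for large $m$ and a suitable $c_q>0$.
\end{proof}

\begin{remark}[Estimation and positive definiteness]
Thresholding an estimator of $F(\Gamma)$ at $q$ produces a certificate. When $N\le c_qm/\log^3m$, every estimator therefore has error at least $\varepsilon_q$ with probability at least $1/2-1/m$ under some $\Gamma$. By contrast, the FDR at one specified mean vector can be estimated with error of order $N^{-1/2}$ in every dimension.

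Exact singularity is not needed. Replace each noise vector $Y$ by $(1-\sigma^2)^{1/2}Y+\sigma Y'$, where $Y'$ is independent standard normal noise. This cannot increase total variation. For fixed $m$, the probability that any of the $m^2$ comparisons between scores and critical values changes tends to zero with $\sigma$, uniformly in $(\mu,\Gamma)$. Hence Theorem~\ref{thm:lower} holds over positive definite matrices, with $\varepsilon_q/2$ in place of $\varepsilon_q$.
\end{remark}

\subsection{Certification at a randomized level}

Take $b=0$ in Proposition~\ref{prop:valid} and $b\in\{0,-n^{-1/2}\}^B$ in Proposition~\ref{prop:invalid}. An entrywise perturbation of order $m^{-1/2}$ is then seen to change $F$ by at least $2\varepsilon_q$. The next result rules out this behavior for $F_\delta$. Its proof combines Gaussian interpolation for logarithms of sums, as in \citet{cck}, with averaging over the level. Such averaging is used by \citet[proof of Theorem~3.4]{wei} to bound the size of the Simes test and by \citet{ramdas} to stabilize BH. Put $\Lambda=\log(m/q)>1$.

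\begin{proposition}[Entrywise continuity]\label{prop:cont}
There is a universal $c_3>0$ such that, for $0<\eta\le1/10$ and all correlation matrices $\Gamma$ and $\Gamma'$,
\[
\|\Gamma-\Gamma'\|_\infty\le c_3(\eta/\Lambda)^{11}
\quad\Longrightarrow\quad
|F_\delta(\Gamma)-F_\delta(\Gamma')|\le9\eta\Lambda/\delta.
\]
\end{proposition}

\begin{proof}
Fix $\mu$, and use primes for quantities computed from $Z'\sim N_m(\mu,\Gamma')$. Let $\Pi_I(t)=\#\{i\in I:P_i\le t\}$, where $I$ is either $I_0$ or $\{1,\ldots,m\}$. We first couple $Z$ and $Z'$ so that, with probability at least $1-\eta$,
\begin{equation}\label{eq:couple}
\Pi_I(t)\le e^\eta\Pi'_I(e^\eta t)\quad\text{and}\quad\Pi'_I(t)\le e^\eta\Pi_I(e^\eta t)
\end{equation}
for both choices of $I$ and all $t\in[q/(e^2m),q]$. The implied constants in this proof are universal.

Let $t_k$ run over the integer powers of $e^{\eta/3}$ in $[q/(e^2m),e^\eta q]$, and put $x_k=\tail^{-1}(t_k)$. Define
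\[
w=\frac{\eta}{12\sqrt\Lambda\log(10m/\eta)},\qquad
\psi(x)=\frac1{1+e^{-x/w}},\qquad
X_{I,k}=\log\Bigl\{\frac\eta{10}+\sum_{i\in I}\psi(Z_i-x_k)\Bigr\}.
\]
The vector $X$ has dimension $d=O(\Lambda/\eta)$, and $1/w=O(\Lambda^{3/2}/\eta^2)$. Given $t$, choose $t_k\in[e^{\eta/3}t,e^{2\eta/3}t]$. The hazard is at most $4\sqrt\Lambda$ at scores up to $\tail^{-1}\{q/(e^2m)\}$. Hence $P_i\le t$ implies $Z_i-x_k\ge\eta/(12\sqrt\Lambda)$, and so $\psi(Z_i-x_k)\ge1-\eta/(10m)$. Likewise, $P_i>e^\eta t$ implies $\psi(Z_i-x_k)\le\eta/(10m)$. Therefore
\[
\Pi_I(t)\le\exp(X_{I,k})\le\Pi_I(e^\eta t)+\eta/5.
\]
Since the counts are integers, $\|X-X'\|_2\le\eta/2$ implies \eqref{eq:couple}.

We have $|\psi'|\le\psi/w$ and $|\psi''|\le\psi/w^2$. The derivatives of $X_{I,k}$ with respect to the scores thus satisfy $\sum_i|\partial_iX_{I,k}|\le1/w$ and $\sum_{i,j}|\partial_{ij}X_{I,k}|\le2/w^2$. Let $f$ be $1$-Lipschitz on Euclidean $\mathbb R^d$, and let $f_\sigma$ be its convolution with $N(0,\sigma^2I)$, where $\sigma=\eta^2/(8\sqrt d)$. Then $|f-f_\sigma|\le\eta^2/8$. The first and second partial derivatives of $f_\sigma$ are bounded by $1$ and $1/\sigma$. Gaussian interpolation between $\Gamma$ and $\Gamma'$ gives
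\begin{align*}
|\E f_\sigma(X)-\E f_\sigma(X')|
&\le\tfrac12\|\Gamma-\Gamma'\|_\infty\sup\sum_{i,j}|\partial_{ij}(f_\sigma\circ X)|\\
&\le\|\Gamma-\Gamma'\|_\infty\frac{2d+d^2/\sigma}{2w^2}
=O\bigl(\|\Gamma-\Gamma'\|_\infty\Lambda^{11/2}\eta^{-17/2}\bigr).
\end{align*}
For small $c_3$, this is at most $\eta^2/4$. Kantorovich--Rubinstein duality now provides a coupling with $\E\|X-X'\|_2\le\eta^2/2$. Extend it to $(Z,Z')$ by sampling from the conditional laws given $X$ and $X'$. Markov's inequality proves the claim.

Suppose that \eqref{eq:couple} holds. Write $K(\alpha)$ and $V(\alpha)$ for the numbers of rejections and false rejections at level $\alpha$, and put $\alpha_\pm=e^{\pm2\eta}\alpha$. Let $q/e^2\le\alpha\le q$ and $K(\alpha)\ge1$, and take $t=\alpha K(\alpha)/m$. By \eqref{eq:couple}, at least $e^{-\eta}K(\alpha)=me^\eta t/\alpha_+$ of the $P_i'$ are at most $e^\eta t$. All such $p$-values are rejected at level $\alpha_+$, by Lemma~\ref{lem:stepup}(b). Thus
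\[
K(\alpha)\le e^\eta K'(\alpha_+),\qquad V(\alpha)\le e^\eta V'(\alpha_+).
\]
These inequalities are trivial if $K(\alpha)=0$, and they also hold with $Z$ and $Z'$ exchanged. For $qe^{-\delta}\le\alpha\le q$, we obtain
\[
\FDP(\alpha)\le e^{2\eta+J(\alpha)}\FDP'(\alpha_+),\qquad
J(\alpha)=\log\frac{K'(\alpha_+)\vee1}{K'(\alpha_-)\vee1}.
\]
Since $\FDP\le1$, this implies $\FDP(\alpha)\le\FDP'(\alpha_+)+2\eta+J(\alpha)$.

Now average over $\log\alpha$, which is uniform on an interval of length $\delta$. The function $\log(K'\vee1)$ is nondecreasing with values in $[0,\log m]$, so $J$ has average at most $4\eta\log(m)/\delta$. Replacing $\alpha_+$ by $\alpha$ changes the average of $\FDP'$ by at most $2\eta/\delta$. The failure of \eqref{eq:couple} costs at most $\eta$. The total error is at most $9\eta\Lambda/\delta$. Take the supremum over $\mu$, and then exchange $\Gamma$ and $\Gamma'$.
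\end{proof}

\begin{theorem}[Polylogarithmic certification at a randomized level]\label{thm:random}
There is a universal constant $c_4$ such that, if $0<\beta\le1/4$ and
\[
N\ge\Bigl\{\frac{\log(m/q)}{\varepsilon\delta}\Bigr\}^{c_4}\log\frac1\beta,
\]
then the certificate \eqref{eq:plug} satisfies
\[
F_\delta(\Gamma)>q\ \Longrightarrow\ \Pr(C_\delta=1)\le\beta,
\qquad
F_\delta(\Gamma)\le q-\varepsilon\ \Longrightarrow\ \Pr(C_\delta=0)\le\beta.
\]
If also $\beta<q$, routing between randomized-level BH and the fallback controls the FDR at $q$ for all $(\mu,\Gamma)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:cont} shows that $F_\delta$ is continuous, so $C_\delta$ is measurable. Bernstein's inequality for Gaussian products and a union bound give $\|\widetilde\Gamma-\Gamma\|_\infty\le c_5\{\log(m/\beta)/N\}^{1/2}$ with probability at least $1-\beta$, for a universal $c_5$. Take $\eta=\varepsilon\delta/(18\Lambda)$. Since $\Lambda/(\varepsilon\delta)\ge2$, a large $c_4$ makes this bound at most $c_3(\eta/\Lambda)^{11}$. On the same event, $|F_\delta(\widetilde\Gamma)-F_\delta(\Gamma)|\le\varepsilon/2$, which proves both implications. The routing bound follows as in Theorem~\ref{thm:upper}.
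\end{proof}

\section{Discussion}

For small fixed $\varepsilon$ and $\beta$, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} give $N^\star(m,\varepsilon,\beta)=m^{1+o(1)}$. This supplies a reason for certifying a sufficient condition, as \citet{oh} does. With fewer than $c_qm/\log^3m$ observations, every sound certificate usually refuses BH under some matrix for which its FDR is bounded away from $q$ at all means. The lower bound concerns certification of fixed-level BH. Theorem~\ref{thm:random} shows that it does not extend to all nearby procedures.

A factor $\log^4m$ separates the two bounds, and we have not determined the optimal dependence on $\varepsilon$. The constant $\varepsilon_q$ produced by the proof is very small, and the exponent $c_4$ is large. The results thus identify rates in $m$ and do not give practical sample sizes, and we report no simulations. Both certificates involve a supremum over mean vectors, for which we have no efficient algorithm.

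The construction uses strongly negative null means and correlation matrices that are singular or nearly so. It does not settle the sample size for matrices with eigenvalues bounded away from zero, or for two-sided tests.

\end{document}
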